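# Optimal Accuracy of Deterministic Dual Low Rank Approximation from Few Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual model of Low Rank Approximation (*LRA*) of Luan, Pan, Svadlenka, and Zhao, the algorithm is fixed and the top $r$-dimensional right singular space of the $m\times n$ input is uniformly random. They show that a sketch with $l$ columns gives spectral and Frobenius errors within a factor $\sqrt{1+16n/l}$ of optimal. The algorithm for which this is proved, however, ends by reading the whole matrix.

We study deterministic adaptive algorithms that read only a fraction $1/\rho$ of the entries. With high probability, their error bound must hold for all inputs that have the given random singular space. Let $C\le\rho\le\min\{m,n\}/(C(r+\log n))$ for a large constant $C$. Under the Frobenius norm the best error factor has order $\sqrt\rho$. Under the spectral norm it has order
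$$\sqrt\rho\,\log^{3/2}\rho\qquad\text{provided that } r\ge\log\rho .$$
For every $r$ we prove a spectral lower bound of order $\sqrt\rho\log^{3/2}\rho\,/\sqrt{1+(\log\rho)/r}$, and we attain it on inputs with $\sigma_{r+1}\le\sigma_r/\rho^2$. The same statements hold for the Schatten norms of order $p>2$, with exponent $3/2-1/p$ in place of $3/2$.

## 1. Introduction

**1.1. Background for dual LRA.** An algorithm that skips entries cannot approximate every matrix of low rank. Luan, Pan, Svadlenka, and Zhao [LPSZ] therefore move the randomness from the algorithm to the input.

Let the top $r$ right singular vectors of $M$ span the row space of an $r\times n$ Gaussian matrix $G$. Fix an $n\times l$ matrix $H$ with orthonormal columns, with $l$ a large enough multiple of $r$, and put $X=MH$. Then with high probability (*whp*) the error of $XX^+M$ is at most $\sqrt{1+16n/l}$ times optimal, in both the spectral and Frobenius norms [LPSZ, Thm. 5.1]. The good event in their proof depends on $G$ alone. Hence the bound holds at once for *all* matrices with this singular space, and this is the form of guarantee that we study.

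If $H$ samples columns, then $X$ involves a fraction $1/\rho=l/n$ of the entries, and the factor has order $\sqrt\rho$. But $X^+M$ involves all entries. For sublinear cost, [LPSZ] passes to a fixed sparse row sketch $FM$, and the bound does not survive this step. For example, if the $i$th column of $F$ vanishes and $M=e_iv^T$, then $FM=0$ and the output is $0$. (Their Remark 4.1 applies their Lemma 2.1 outside its rank assumptions.)

So what accuracy is possible when the *entire* algorithm reads a fraction $1/\rho$ of the entries?

**1.2. Our results.** Write $L=\ln\rho$, and let $\rho$ lie in the range stated in the abstract. All algorithms are deterministic and may choose entries adaptively.

Our **Main result 1** is a lower bound (Thm. 6.1). Whp, any such algorithm has spectral error factor at least of order
$$\frac{\sqrt\rho\,L^{3/2}}{\sqrt{1+L/r}}. \tag{1.1}$$
Thus the order $\sqrt\rho$ cannot be reached under the spectral norm for any rank $r$. Algorithms that read only whole rows and columns do much worse: their factor is at least of order $\rho/\sqrt{1+L/r}$ in both norms. This class contains the fixed two-sided sparse sketches of [LPSZ] and deterministic Cross-Approximation iterations.

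Our **Main result 2** consists of matching algorithms (Thms. 5.1–5.3).

- Alg. 3.1 has spectral factor $O(\sqrt\rho L^{3/2})$, which matches (1.1) for $r\ge L$.
- Alg. 3.2 has Frobenius factor $O(\sqrt\rho)$, which is optimal for every $r$.
- For $r<L$, two runs of Alg. 3.1 attain (1.1) on inputs with $\sigma_{r+1}\le\sigma_r/\rho^2$.

The first two bounds need no assumption on the singular values or the left singular vectors.

Alg. 3.1 moves from a tall submatrix to a wide one through about $L$ submatrices, halving the rows and roughly doubling the columns at each step. Dividing the budget among the steps costs a factor $\sqrt L$, and adding their errors costs a factor $L$. The lower bound shows that, for $r\ge L$, no pattern of entries avoids this loss.

**1.3. Scope of the bounds.** The lower bounds count only the entries read. They allow unlimited computation and outputs of any rank. The hard inputs, including their singular values, depend on $G$ and on the algorithm. So the lower bounds do not cover algorithms with private random bits, or perturbations fixed before $G$ is drawn.

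Alg. 3.1 also uses a sublinear number of flops in a wide range (Remark 3.1). For the other two algorithms we claim sublinearity only in the number of entries. For $r<L$ and unrestricted singular values, our spectral bounds differ by a factor of order $\sqrt{L/r}$, and we leave this gap open.

**1.4. Related work.** Chiu and Demanet [CD13] sample $l$ rows and $l$ columns at random. For inputs incoherent on both sides they obtain a spectral factor of order $\sqrt{mn}/l$, that is, of order $\rho$ for square matrices. They, and Cortinovis and Ying [CY25], also treat weaker assumptions by adding pivoting. Zamarashkin and Osinsky [ZO21] study cross approximation on average when all singular vectors are random.

In matrix completion with adversarial noise, Candès and Plan [CP10] bound the Frobenius noise amplification by $O(\sqrt{\rho\min\{m,n\}})$ under two-sided incoherence. Krahmer and Stöger [KS21] show that a dimension factor is inherent in nuclear norm minimization. Adaptive randomized sampling under one-sided assumptions is studied in [KS14, BZ16]. We know of no earlier lower bound beyond the order $\sqrt\rho$ for our problem, and of no earlier algorithm with the guarantees of Sec. 5.

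We borrow several ideas. Lemma 2.1 uses the barrier method of [BSS12], and subset selection bounds of this kind appear in [AB13, XX21]. Repeated halving with summable losses is used for frames in [NOU16]. The block shapes in Alg. 3.1 are those of a hyperbolic cross, as in Smolyak's construction [S63]. Lemma 6.1 is an analogue of the null space condition for instance optimality [CDD09].

**1.5. Organization of the paper.** Sec. 2 fixes the model and the tools. Sec. 3 describes the algorithms, and Sec. 4 bounds their errors for an arbitrary input. Secs. 5 and 6 prove the upper and lower bounds in the dual model. The Appendix proves Lemma 2.1.

## 2. Background on matrix computations

### 2.1. Definitions and two lemmas

- All matrices are real, and $[n]=\{1,\dots,n\}$. Submatrices are written $M_{I,J}$, $M_{I,:}$, and $M_{:,J}$.
- $\|\cdot\|_{(p)}$ is the Schatten norm of order $p$, always with $2\le p\le\infty$. Thus $\|\cdot\|=\|\cdot\|_{(\infty)}$ is the spectral norm and $\|\cdot\|_F=\|\cdot\|_{(2)}$.
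- $M_r$ is a rank-$r$ truncation of the SVD of $M$. It is a best approximation of rank at most $r$ in all these norms.
- For $\Omega\subseteq[m]\times[n]$, the matrix $P_\Omega M$ equals $M$ on $\Omega$ and vanishes elsewhere.
- $c$ and $C$ denote positive absolute constants, which may change from line to line. The constants $c_p$ and $C_p$ depend only on $p$.

For disjoint column sets $J_t$, the pinching inequality for $E^TE$ gives
$$\Big(\sum_t\|E_{:,J_t}\|_{(p)}^p\Big)^{1/p}\le\|E\|_{(p)}, \tag{2.1}$$
with a maximum on the left for $p=\infty$.

**Lemma 2.1** [Halving the rows; see the Appendix]. *Let $U$ be a $k\times r$ matrix with orthonormal columns, where $k\ge64r$. Let $K\ge1$ be an integer and $\epsilon=\max\{\sqrt{r/k},\,1/(8K)\}$. In $O(kr^3K^2)$ flops one can deterministically find a set $I$ of $\lfloor k/2\rfloor$ rows such that $\sigma_r(U_{I,:})^2\ge(1-4\epsilon)/2$.*

**Lemma 2.2** [Dual set spectral sparsification, [BDM14]]. *Let $\sum_{i=1}^Nx_ix_i^T=I_a$ and $\sum_{i=1}^Ny_iy_i^T=I_b$, and let $k$ be an integer with $a<k\le N$. A deterministic polynomial time algorithm finds weights $s_i\ge0$, at most $k$ of them nonzero, such that*
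$$\sum_is_ix_ix_i^T\succeq(1-\sqrt{a/k})^2I_a,\qquad \sum_is_iy_iy_i^T\preceq(1+\sqrt{b/k})^2I_b .$$

### 2.2. Gaussian matrices and the dual model

Let $G$ be an $r\times n$ matrix of independent standard normal variables, with $1\le r<\min\{m,n\}$. Let $\mathcal M(G)$ be the set of $m\times n$ matrices $M$ with $\sigma_r(M)>\sigma_{r+1}(M)$ whose top $r$ right singular vectors span the row space of $G$.

**Definition 2.1.** A *$\rho$-algorithm* reads at most $mn/\rho$ entries of $M$ and outputs a matrix $\widehat M$. Each position read, the decision to stop, and the output are Borel functions of the values already seen. Its *error factor* $\phi_p(G)\in[0,\infty]$ is the infimum of the numbers $\phi\ge0$ such that
$$\|M-\widehat M\|_{(p)}\le\phi\,\|M-M_r\|_{(p)}\qquad\text{for all }M\in\mathcal M(G).$$

**Lemma 2.3.** *Let the columns of $V$ be an orthonormal basis of the row space of $G$. Fix $J\subseteq[n]$ with $|J|\ge16r$. With probability at least $1-4e^{-|J|/32}$,*
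$$\tfrac13\sqrt{|J|/n}\le\sigma_r(V_{J,:})\le\sigma_1(V_{J,:})\le3\sqrt{|J|/n}.$$

*Proof.* With probability at least $1-2e^{-z^2/2}$, all singular values of an $r\times k$ Gaussian matrix lie within $\sqrt r+z$ of $\sqrt k$ [DS01]. For $k\ge16r$ and $z=\sqrt k/4$, they then lie in $[\sqrt k/2,\,3\sqrt k/2]$. Apply this to $G=TV^T$ and to $G_{:,J}=T(V_{J,:})^T$, noting that $T$ has the same singular values as $G$. ∎

## 3. LRA from few entries: two algorithms

In Secs. 3–5 we assume that
$$2\le\rho\le\frac{\min\{m,n\}}{160\,r}. \tag{3.1}$$

**Algorithm 3.1.**

INPUT: An $m\times n$ matrix $M$, a target rank $r$, and $\rho$.

OUTPUT: $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{r\times n}$, defining $\widehat M=XY$.

INITIALIZATION: Put $K=\lceil\log_2(2\rho)\rceil$, $l=\lfloor n/(10\rho)\rfloor$, and $\mathcal I_0=[m]$. Fix disjoint column sets $J_0,\dots,J_{K-1}$ of sizes
$$n_t=(t+1)l+\lfloor2^tl/K\rfloor .$$

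COMPUTATIONS:

1. For $t=0,\dots,K-1$:
   - Read $B_t=M_{\mathcal I_t,J_t}$ and compute a matrix $U_t$ of $r$ orthonormal top left singular vectors of $B_t$.
   - Apply Lemma 2.1 to $U_t$ to select $\mathcal I_{t+1}\subset\mathcal I_t$. Let $S_t$ be the matrix that restricts vectors from $\mathcal I_t$ to $\mathcal I_{t+1}$.
   - Define $Z_t=U_t(S_tU_t)^+$, kept in factored form.
2. Read $M_{\mathcal I_K,:}$. Output $X=U_0$ and $Y=(S_0U_0)^+Z_1\cdots Z_{K-1}M_{\mathcal I_K,:}$.

**Remark 3.1.** We have $2\rho\le2^K<4\rho$, $l\ge16r$, and $l\ge n/(11\rho)$. The column sets exist because $\sum_tn_t\le2^{K+1}l\le n$. Lemma 2.1 applies because $|\mathcal I_t|=\lfloor m/2^t\rfloor\ge64r$ for $t<K$. The number of entries read is at most
$$\sum_{t<K}\frac m{2^t}\,n_t+\frac{mn}{2^K}\le5ml+\frac{mn}{2\rho}\le\frac{mn}\rho .$$
Count the SVD of an $a\times b$ matrix as $O(ab\min\{a,b\})$ flops. Then the algorithm uses $O((mn/\rho)^{3/2}+mr^3L^2)$ flops. For example, if $m=n$ and $O(nr)$ entries are read, this is $o(n^2)$ for $r\le n^{0.33}$.

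**Algorithm 3.2.**

INPUT and OUTPUT: As in Alg. 3.1.

INITIALIZATION: Put $g=\lceil4\rho\rceil$. Partition $[n]$ into sets $J_1,\dots,J_g$ of sizes $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$.

COMPUTATIONS:

1. Read $M_{:,J_1}$ and output a matrix $X$ of $r$ orthonormal top left singular vectors of it.
2. Apply Lemma 2.2 with $k=m$ to the vectors $e_j\otimes X^Te_i\in\mathbb R^{gr}$ and $e_i/\sqrt g\in\mathbb R^m$, indexed by $(i,j)\in[m]\times[g]$. Let $D_j=\operatorname{diag}(s_{ij})_{i=1}^m$.
3. For every $j$, output $Y_{:,J_j}=(D_j^{1/2}X)^+D_j^{1/2}M_{:,J_j}$.

**Remark 3.2.** Both families in stage 2 decompose the identity, and $gr\le m/4$. Hence
$$X^TD_jX\succeq\tfrac14I_r\quad\text{for all }j,\qquad\sum_jD_j\preceq4g\,I_m. \tag{3.2}$$
At most $m$ weights are nonzero. So the algorithm reads at most $2m\lceil n/g\rceil\le mn/\rho$ entries.

## 4. Deterministic output error bounds

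In this section $M=AV^T+E$, where $V$ is an $n\times r$ matrix with orthonormal columns, and $A$ and $E$ are arbitrary.

**Theorem 4.1.** *If every $V_{J_t,:}$ has rank $r$, then the output of Alg. 3.1 satisfies*
$$\|M-XY\|_{(p)}\le30\sum_{t<K}\frac{2^{t/2}\,\|E_{:,J_t}\|_{(p)}}{\sigma_r(V_{J_t,:})}+11\sqrt\rho\,\|E\|_{(p)} .$$

*Proof.* Put $W_0=I_m$ and $W_t=Z_0\cdots Z_{t-1}$, so that $XY=W_KM_{\mathcal I_K,:}$. By Lemma 2.1,
$$\|Z_t\|^2\le\frac2{1-4\epsilon_t}\le4,\qquad\epsilon_t=\max\Big\{\sqrt{r/|\mathcal I_t|},\,\frac1{8K}\Big\}\le\frac18 .$$
Since $|\mathcal I_t|\ge2^{K-1-t}\cdot64r$, we have $8\sum_t\epsilon_t\le(1-2^{-1/2})^{-1}+1<4.5$. Also $(1-4\epsilon)^{-1}\le2^{8\epsilon}$ for $0\le\epsilon\le1/8$. Therefore
$$\|W_t\|\le5\cdot2^{t/2}\qquad(0\le t\le K). \tag{4.1}$$

Write $A_t=A_{\mathcal I_t,:}$, $E_t=E_{\mathcal I_t,J_t}$, and $R_t=I-Z_tS_t$. Then $\|R_t\|\le3$ and $R_tU_t=0$. The matrix $B_t-E_t=A_t(V_{J_t,:})^T$ has rank at most $r$, and so
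$$\|R_tB_t\|_{(p)}\le3\|B_t-(B_t)_r\|_{(p)}\le3\|E_t\|_{(p)} .$$
It follows that $\|R_tA_t(V_{J_t,:})^T\|_{(p)}\le6\|E_t\|_{(p)}$, and hence
$$\|R_tA_t\|_{(p)}\le\frac{6\,\|E_{:,J_t}\|_{(p)}}{\sigma_r(V_{J_t,:})}. \tag{4.2}$$

Finally, $W_tA_t-W_{t+1}A_{t+1}=W_tR_tA_t$. Summing over $t$ gives
$$M-XY=\sum_{t<K}W_tR_tA_tV^T+E-W_KE_{\mathcal I_K,:} .$$
Apply (4.1), (4.2), and the bound $1+\|W_K\|\le11\sqrt\rho$. ∎

**Theorem 4.2.** *Suppose that $\kappa=\max_j\|V_{J_j,:}\|/\sigma_r(V_{J_1,:})$ is finite. Then the output of Alg. 3.2 satisfies $\|M-XY\|_F\le15\kappa\sqrt g\,\|E\|_F$.*

*Proof.* Put $R=(I-XX^T)A$ and $\beta=\max_j\|V_{J_j,:}\|$. Since $V^TV=I_r$, we have $g\beta^2\ge1$. By the choice of $X$,
$$\|R(V_{J_1,:})^T\|_F\le\|(I-XX^T)M_{:,J_1}\|_F+\|E\|_F\le2\|E\|_F .$$
Hence $\beta\|R\|_F\le2\kappa\|E\|_F$.

Let $Y^*=X^TAV^T$, so that $M=XY^*+RV^T+E$. By (3.2), $D_j^{1/2}X$ has full column rank and $\|(D_j^{1/2}X)^+\|\le2$. Thus
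$$\|(Y-Y^*)_{:,J_j}\|_F\le2\beta\|D_j^{1/2}R\|_F+4\sqrt g\,\|E_{:,J_j}\|_F .$$
Again by (3.2), $\sum_j\|D_j^{1/2}R\|_F^2\le4g\|R\|_F^2$. Therefore $\|Y-Y^*\|_F\le(8\kappa+4)\sqrt g\,\|E\|_F$. It remains to add $\|E\|_F$ and $\|RV^T\|_F\le\sqrt g\,\beta\|R\|_F\le2\kappa\sqrt g\,\|E\|_F$, and to use $\kappa\ge1$. ∎

## 5. Upper bounds on the errors of dual LRA

From now on $V$ is as in Lemma 2.3. A matrix has the form $AV^T$ exactly when it has the form $A'G$. For $M\in\mathcal M(G)$ we may take $E=M-M_r$.

### 5.1. Inputs with arbitrary singular values

**Theorem 5.1.** *Assume (3.1). With probability at least $1-Ce^{-cn/\rho}$, Alg. 3.1 satisfies*
$$\|M-XY\|_{(p)}\le C\sqrt\rho\,L^{3/2-1/p}\,\|E\|_{(p)}$$
*for all $p\in[2,\infty]$ and all $M=AG+E$ simultaneously. In particular, $\phi_p(G)\le C\sqrt\rho\,L^{3/2-1/p}$.*

*Proof.* Since $n_t\ge(t+1)l$, the bounds of Lemma 2.3 hold for all the sets $J_t$ with probability at least $1-11e^{-l/32}$. Since also $n_t\ge2^tl/K$, we then have
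$$\frac{2^{t/2}}{\sigma_r(V_{J_t,:})}\le3\sqrt{11\rho K}.$$
By (2.1) and Hölder's inequality, $\sum_t\|E_{:,J_t}\|_{(p)}\le K^{1-1/p}\|E\|_{(p)}$. Apply Thm. 4.1, noting that $K\le CL$. ∎

**Theorem 5.2.** *Assume (3.1). With probability at least $1-C\rho\,e^{-cn/\rho}$, Alg. 3.2 satisfies $\|M-XY\|_F\le C\sqrt\rho\,\|E\|_F$ for all $M=AG+E$ simultaneously. In particular, $\phi_2(G)\le C\sqrt\rho$.*

*Proof.* We have $g\le5\rho$, and every $J_j$ has at least $16r$ elements. Lemma 2.3 and the union bound give $\kappa\le10$ with the stated probability. Apply Thm. 4.2. ∎

Both theorems cover the perturbed right factor-Gaussian matrices of [LPSZ], with the error measured against $E$. The perturbation may have any size and may depend on $G$.

### 5.2. Inputs with a small tail

For small $r$, it pays to choose columns on which $V$ is unusually large.

**Theorem 5.3.** *Let $C\le\rho\le\min\{m,n\}/(Cr)$ for a sufficiently large $C$. There is a $\rho$-algorithm with output of rank at most $r$ such that, with probability at least $1-Ce^{-cn/\rho}$,*
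$$\|M-\widehat M\|_{(p)}\le C_p\,\frac{\sqrt\rho\,L^{3/2-1/p}}{\sqrt{1+L/r}}\,\|M-M_r\|_{(p)}$$
*for all $p\in(2,\infty]$ and all $M\in\mathcal M(G)$ with $\sigma_{r+1}(M)\le\sigma_r(M)/\rho^2$.*

*Proof.* By Thm. 5.1 we may assume that $r<L$. We run Alg. 3.1 twice with $2\rho$ in place of $\rho$, and we define $K$, $l$, and $n_t$ accordingly.

*Good column sets exist.* Put $h_t=\lceil2^{(K-t)/4}\rceil$. For large $\rho$,
$$\sum_tn_th_t\le C(2^{K/4}+2^K/K)\,l\le n .$$
So we can fix disjoint batches of columns of $G$, with $n_t$ batches of size $h_t$ for each $t$. Let $J_t^*$ contain the longest column from each of these $n_t$ batches.

A standard normal variable has square at least $\ln h$ with probability at least $c/h$. Hence each selected column has squared length at least $\ln h_t$ with probability at least $c$. By Chernoff's bound, at least $cn_t$ of them do, except with probability $e^{-cn_t}$.

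The directions of these columns are independent, uniform on the sphere, and independent of all lengths. For $N\ge Cr$ independent uniform unit vectors $z_i\in\mathbb R^r$, one has $\sum_iz_iz_i^T\succeq\frac N{4r}I_r$ with probability at least $1-2e^{-cN}$ [V12, Thm. 5.39]. Also $\|G\|\le\frac32\sqrt n$, except with probability $2e^{-n/32}$. So, with the stated probability and for a fixed absolute constant $c_0$,
$$\sigma_r(V_{J_t^*,:})\ge3\alpha_t\quad\text{for all }t,\qquad\alpha_t:=c_0\sqrt{\frac{n_t(K-t)}{rn}}\ge\frac c{\sqrt{\rho L}} .$$

*The algorithm finds such sets.* By Thm. 5.1, the first run gives a matrix $M'$ of rank at most $r$ with
$$\|M'-M_r\|\le C\rho^{-3/2}L^{3/2}\sigma_r(M).$$
For large $\rho$, the matrix $M'$ has rank $r$. If $\Pi$ projects onto its row space, then $M_r(I-\Pi)=(M_r-M')(I-\Pi)$. Hence this row space has an orthonormal basis $V'$ with
$$\|V'-V\|\le C\rho^{-3/2}L^{3/2}\le\min_t\alpha_t .$$
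By exhaustive search, find disjoint sets $J_t$ of sizes $n_t$ with $\sigma_r(V'_{J_t,:})\ge2\alpha_t$. This condition does not depend on the choice of orthonormal basis, and the sets $J_t^*$ satisfy it. It implies that $\sigma_r(V_{J_t,:})\ge\alpha_t$.

*The second run* uses these sets. Let $1/p+1/p'=1$, so that $p'<2$. By (2.1) and Hölder's inequality, the sum in Thm. 4.1 is at most
$$C\sqrt{\rho Kr}\,\Big(\sum_{j=1}^Kj^{-p'/2}\Big)^{1/p'}\|E\|_{(p)}\le C_p\sqrt{\rho r}\,K^{1-1/p}\,\|E\|_{(p)} .$$
For $r<L$ this gives the claimed bound. ∎

## 6. Lower bounds on the errors of dual LRA

### 6.1. Auxiliary results

Let $u=(1,\dots,1)^T/\sqrt m$. Fix an $m\times r$ matrix $A$ of rank $r$ with first column $u$. Given a $\rho$-algorithm, let $\Omega(G)$ be the set of positions that it reads on the input $AG$. The first lemma reduces the study of an adaptive algorithm to the study of this one set.

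**Lemma 6.1.** *For almost every $G$ and every $p$ with $\phi_p(G)<\infty$, all matrices of the form $\Delta=AY+XG$ satisfy*
$$\|\Delta\|_{(p)}\le(1+\phi_p(G))\,\|P_{\Omega(G)}\Delta\|_{(p)} .$$
*This remains true if Definition 2.1 is restricted to inputs with $\sigma_{r+1}\le\gamma\sigma_r$, for any fixed $\gamma>0$.*

*Proof.* Fix a set $\Omega$ and a rational matrix $N$ that vanishes on $\Omega$. Let $\mathcal S$ be the Borel set of rank-$r$ matrices $G'$ such that, on the input $AG'$, the algorithm reads exactly $\Omega$ and outputs $AG'$.

Let $\Pi_\epsilon(G')$ be the orthogonal projector onto the top $r$-dimensional right singular space of $AG'+\epsilon N$. Put $\psi_\epsilon(G')=G'\,\Pi_\epsilon(G')$. Near any rank-$r$ matrix and for small $\epsilon$, this map is smooth in $(\epsilon,G')$, and $\psi_0$ is the identity. By the implicit function theorem, $\psi_\epsilon$ has a local inverse $\chi_\epsilon$ on a small ball, and $\chi_\epsilon$ tends to the identity in $C^1$ as $\epsilon\to0$.

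It follows that $\mathbf 1_{\mathcal S}\circ\chi_\epsilon\to\mathbf 1_{\mathcal S}$ in $L^1$ on this ball. Indeed, this is clear for a continuous function in place of $\mathbf 1_{\mathcal S}$. It extends by $L^1$ approximation, because the Jacobians of $\chi_\epsilon$ tend uniformly to $1$.

Pass to a subsequence that converges almost everywhere, and cover the rank-$r$ matrices by countably many such balls. We find that for almost every $G\in\mathcal S$ there are $\epsilon_k\downarrow0$ and $G_k\in\mathcal S$ with
$$G_k\to G,\qquad\psi_{\epsilon_k}(G_k)=G .$$

Consider the inputs $M^{(k)}=AG_k+\epsilon_kN$ for large $k$. The last equation shows that $M^{(k)}\in\mathcal M(G)$, and clearly $\sigma_{r+1}(M^{(k)})/\sigma_r(M^{(k)})\to0$. Since $M^{(k)}$ agrees with $AG_k$ on $\Omega$, the algorithm outputs $AG_k$. Its error is $\epsilon_k\|N\|_{(p)}$.

On the other hand, the matrix
$$(A+\epsilon_kX)(G_k+\epsilon_kY)=AG_k+\epsilon_k\Delta+o(\epsilon_k)$$
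has rank at most $r$. So the optimal error is at most $\epsilon_k\|N-\Delta\|_{(p)}+o(\epsilon_k)$. If $\phi_p(G)<\infty$, we conclude that
$$\|N\|_{(p)}\le\phi_p(G)\,\|N-\Delta\|_{(p)}\qquad\text{for all }\Delta=AY+XG. \tag{6.1}$$

There are countably many pairs $(\Omega,N)$, so we may discard all their exceptional null sets. If $\phi_p(G)<\infty$, then the algorithm is exact on $AG$, and so $G\in\mathcal S$ for $\Omega=\Omega(G)$. By continuity, (6.1) holds for every real $N$ that vanishes on $\Omega(G)$. Take $N=\Delta-P_{\Omega(G)}\Delta$ and apply the triangle inequality. ∎

The next lemma produces the logarithm. It shows that every small set of positions nearly misses some rescaling of the rows and columns of a rank-one matrix.

**Lemma 6.2.** *Let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be unit vectors, let $0<\theta\le2^{-21}$, and suppose that $\sum_{(i,j)\in\Omega}u_i^2v_j^2\le\theta$. Then there are $f\in[0,1]^m$ and $h\in[0,1]^n$ such that the matrix $\Delta=\big(u_iv_j(f_i-h_j)\big)_{i,j}$ satisfies $\|\Delta\|\ge3/4$ and*
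$$\|P_\Omega\Delta\|_{(p)}\le\frac{C_p\sqrt\theta}{\big(\ln(1/\theta)\big)^{3/2-1/p}}\qquad\text{for all }p\in(2,\infty].$$

*Proof.* Put $K=\lfloor\frac13\log_2(1/\theta)\rfloor\ge7$ and $\eta=\theta/K$. Define the weighted degrees
$$a_i=\sum_{j:(i,j)\in\Omega}v_j^2,\qquad b_j=\sum_{i:(i,j)\in\Omega}u_i^2 .$$
They satisfy $\sum_iu_i^2a_i=\sum_jv_j^2b_j\le\theta$.

*Step 1: levels.* Give row $i$ the integer level $s$ for which $2^{-s-1}<a_i\le2^{-s}$. Give column $j$ the integer level $t$ for which $\eta2^{t-1}<b_j\le\eta2^t$. Rows with $a_i=0$ get level $+\infty$ and columns with $b_j=0$ get level $-\infty$. The matrix $P_\Omega(uv^T)$ vanishes on these rows and columns.

Let $\mathcal R_s$ and $\mathcal C_s$ be the sets of rows and columns of level $s\in\mathbb Z$. Put
$$w_s=\frac1\eta\Big(\sum_{i\in\mathcal R_s}u_i^2a_i+\sum_{j\in\mathcal C_s}v_j^2b_j\Big),\qquad\text{so that}\quad\sum_sw_s\le2K .$$

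*Step 2: two bounds for a block.* Let $B_{st}$ be the block of $P_\Omega(uv^T)$ on $\mathcal R_s\times\mathcal C_t$. With all sums taken over the positions of $\Omega$ in this block, the Cauchy–Schwarz inequality gives
$$\Big(\sum x_iu_iv_jy_j\Big)^2\le\sum x_i^2v_j^2\,\sum u_i^2y_j^2\le2^{-s}\|x\|^2\cdot\eta2^t\|y\|^2 .$$
Thus $\|B_{st}\|^2\le\eta2^{t-s}$. We also have
$$\|B_{st}\|_F^2\le\sum_{i\in\mathcal R_s}u_i^2\sum_{j\in\mathcal C_t}v_j^2\le(2^{s+1}\eta w_s)(2^{1-t}w_t)=4\eta\,w_sw_t\,2^{s-t}.$$
Use the first bound for $s\ge t$ and the second for $s<t$ to obtain
$$\|B_{st}\|^2\le\eta\,2^{-|s-t|}\max\{1,4w_sw_t\}. \tag{6.2}$$

*Step 3: the choice of $f$ and $h$.* Call $z\in\{K+1,\dots,2K\}$ *good* if
$$\sum_s\frac{w_s}{(1+|s-z|)^2}\le10 .$$
Summed over all integers $z$, the left side is at most $2K(\pi^2/3-1)<5K$. Hence at least $K/2$ levels are good.

Let $F(s)$ be the fraction of the good levels that are at most $s$. Put $f_i=F(s)$ for a row of level $s$, and $h_j=F(t)$ for a column of level $t$.

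A row with $a_i\le8\theta$ has level greater than $3K-4\ge2K$, so $f_i=1$. A column with $b_j\le8\theta$ has $2^t<16K\le2^K$, so $h_j=0$. By Markov's inequality, these rows carry at least $7/8$ of $\sum_iu_i^2$, and these columns carry at least $7/8$ of $\sum_jv_j^2$. Therefore
$$\|\Delta\|\ge u^T\Delta v=\sum_iu_i^2f_i-\sum_jv_j^2h_j\ge\tfrac34 .$$

*Step 4: summing the blocks.* The blocks of $P_\Omega\Delta$ are $(F(s)-F(t))B_{st}$. With $d=|s-t|$, we have $|F(s)-F(t)|\le2d/K$. If $F(s)\ne F(t)$, then a good level lies between $s$ and $t$, and so $w_s,w_t\le10(1+d)^2$.

For $e\in\mathbb Z$, let $T_e$ be the part of $P_\Omega\Delta$ formed by the blocks with $t-s=e$, and put $d=|e|$. These blocks share no rows or columns. Hence (6.2) and the bound $\|P_\Omega(uv^T)\|_F\le\sqrt\theta$ give
$$\|T_e\|\le40(1+d)^3\,2^{-d/2}\,\frac{\sqrt\theta}{K^{3/2}},\qquad\|T_e\|_F\le\frac{2d\sqrt\theta}K .$$
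Consequently,
$$\|T_e\|_{(p)}\le\|T_e\|^{1-2/p}\,\|T_e\|_F^{2/p}\le40(1+d)^3\,2^{-d(1/2-1/p)}\,\frac{\sqrt\theta}{K^{3/2-1/p}} .$$
For $p>2$ the sum over $e$ converges, and the lemma follows. ∎

The last lemma limits what an algorithm can gain by concentrating on long columns of $G$.

**Lemma 6.3.** *Let $8\le\rho\le n$. With probability at least $1-2e^{-nr/(2\rho)}$, the following holds. For every $x\in[0,1]^n$ with $\sum_jx_j\le n/\rho$, the row space of $G$ contains a unit vector $v$ such that*
$$\sum_jx_jv_j^2\le\theta:=\frac{32(1+L/r)}\rho .$$

*Proof.* Put $\xi_j=\|Ge_j\|^2$ and $k=\lceil n/\rho\rceil\le2n/\rho$. The sum $\sum_jx_j\xi_j$ is at most the sum of the $k$ largest $\xi_j$. Since $\mathbb E\,e^{\xi_j/4}=2^{r/2}$, that sum exceeds $8k(r+L)$ with probability at most
$$(e\rho)^k\,2^{kr/2}\,e^{-2k(r+L)}\le e^{-kr/2}.$$
Also $\sum_j\xi_j\ge nr/2$, except with probability $e^{-nr/16}$.

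Outside these two events, $\sum_{i,j}x_jG_{ij}^2\le\theta\sum_{i,j}G_{ij}^2$. Then some row of $G$ satisfies the same inequality. Normalize this row to obtain $v$. ∎

### 6.2. Output errors of an arbitrary deterministic algorithm

**Theorem 6.1.** *Let $C\le\rho\le n$ for a sufficiently large $C$, and fix any $\rho$-algorithm.*

*(i) Almost surely, $\phi_p(G)\ge\sqrt\rho-1$ for all $p\in[2,\infty]$.*

*(ii) With probability at least $1-2e^{-nr/(2\rho)}$,*
$$\phi_p(G)\ge c_p\,\frac{\sqrt\rho\,L^{3/2-1/p}}{\sqrt{1+L/r}}\qquad\text{for all }p\in(2,\infty].$$

*(iii) Suppose that the set of entries read is always a union of whole rows and columns. Then, with the same probability, $\phi_p(G)\ge c\rho/\sqrt{1+L/r}$ for all $p\in[2,\infty]$.*

*All three claims remain true if the inputs are restricted by $\sigma_{r+1}\le\gamma\sigma_r$, for any fixed $\gamma>0$.*

*Proof.* Write $\Omega=\Omega(G)$. We may assume that $\phi_p(G)$ is finite and that Lemma 6.1 applies.

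(i) The all-ones matrix $\Delta$ has the form $AY$. It satisfies $\|\Delta\|_{(p)}=\sqrt{mn}$ and $\|P_\Omega\Delta\|_{(p)}\le\|P_\Omega\Delta\|_F\le\sqrt{mn/\rho}$. Apply Lemma 6.1. In particular $\phi_p(G)\ge1$, so in the other two claims it suffices to bound $1+\phi_p(G)$.

(ii) Let $x_j$ be the fraction of column $j$ that lies in $\Omega$. Then $\sum_jx_j\le n/\rho$. Lemma 6.3 gives a unit vector $v$ in the row space of $G$ with $\sum_{(i,j)\in\Omega}u_i^2v_j^2\le\theta$. For large $\rho$ we have $\theta\le2^{-21}$ and $\ln(1/\theta)\ge L/2$. The matrix of Lemma 6.2 is
$$\Delta=\operatorname{diag}(f)\,uv^T-uv^T\operatorname{diag}(h),$$
which has the form $XG+AY$. Combine Lemmas 6.1 and 6.2.

(iii) Let $\Omega$ consist of the rows in $\mathcal I$ and the columns in $J$. Then $|\mathcal I|\le m/\rho$ and $|J|\le n/\rho$. Apply Lemma 6.3 to the indicator vector of $J$ to obtain $v$. Define $\Delta$ as in (ii), with $f$ the indicator of $[m]\setminus\mathcal I$ and $h$ the indicator of $J$. Then
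$$\|\Delta\|\ge u^T\Delta v\ge1-1/\rho-\theta\ge\tfrac12 .$$
The matrix $P_\Omega\Delta$ vanishes outside $\mathcal I\times J$, so $\|P_\Omega\Delta\|_F\le\sqrt{\theta/\rho}$. Apply Lemma 6.1. ∎

Claim (i) matches Thm. 5.2 for $p=2$. For $p>2$, claim (ii) matches Thm. 5.1 when $r\ge L$, and it matches Thm. 5.3 for every $r$. In the range of $\rho$ given in the abstract, all the failure probabilities are at most $Ce^{-cn/\rho}$.

## Appendix. Proof of Lemma 2.1

We first prove the following claim. For any $k\times r$ matrix $U$ with $k\ge64r$, one can find in $O(k^2r^2)$ flops a set $\mathcal I$ of $\lfloor k/2\rfloor$ rows such that
$$(U_{\mathcal I,:})^TU_{\mathcal I,:}\succeq\tfrac12\big(1-4\sqrt{r/k}\big)\,U^TU. \tag{A.1}$$
The case $U=0$ is trivial. Otherwise we pass to an orthonormal basis of the column space, which can only decrease $r$, and assume that $U^TU=I_r$. Put
$$\epsilon=\sqrt{r/k},\qquad\tau=\epsilon k,\qquad\delta=\frac1{k-\tau},\qquad b_i=1-\frac r\tau-i\delta .$$
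For $i\le\lceil k/2\rceil$, the inequalities $1/k\le\epsilon^2$ and $\epsilon\le1/8$ give
$$b_i\ge1-\epsilon-\frac{1+\epsilon^2}{2(1-\epsilon)}\ge\frac12-2\epsilon>0 .$$

We remove rows one at a time. Let $B$ be the sum of $xx^T$ over the rows $x^T$ that remain after $i$ removals. We maintain the conditions
$$B\succ b_iI,\qquad\operatorname{tr}(B-b_iI)^{-1}\le\tau .$$
They hold for $i=0$, and for $i=\lceil k/2\rceil$ they imply (A.1).

Suppose that they hold for some $i<\lceil k/2\rceil$. Put $b=b_{i+1}$, $N=(B-bI)^{-1}$, and $\zeta=\tau-\operatorname{tr}N$. If $(B-b_iI)^{-1}$ has eigenvalues $y_j$, then $N$ has eigenvalues $y_j/(1+\delta y_j)$. Hence
$$\zeta\ge\sum_j\frac{\delta y_j^2}{1+\delta y_j}\ge\delta\operatorname{tr}N^2>0 .$$
By concavity, $\operatorname{tr}N\le\tau/(1+\delta\tau/r)$, and so $\zeta\ge(\delta\tau/r)\operatorname{tr}N$.

Summing over the $k-i$ remaining rows, we obtain
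$$\begin{aligned}\sum_x\Big(\frac{x^TN^2x}\zeta+x^TNx\Big)&=\frac{\operatorname{tr}N+b\operatorname{tr}N^2}\zeta+r+b\operatorname{tr}N\\&\le\Big(b+\frac r\tau\Big)\Big(\frac1\delta+\tau\Big)=\big(1-(i+1)\delta\big)k<k-i .\end{aligned}$$
So some row has $x^TN^2x/\zeta+x^TNx<1$. Remove it. Then $B-xx^T\succ bI$, and the Sherman–Morrison formula gives
$$\operatorname{tr}(B-xx^T-bI)^{-1}=\operatorname{tr}N+\frac{x^TN^2x}{1-x^TNx}\le\tau .$$
Each removal costs $O(kr^2)$ flops. This proves the claim.

If $k<128rK^2$, the claim gives the lemma directly. Otherwise split the rows into groups of sizes between $64rK^2$ and $128rK^2$. Apply the claim to each group and add the inequalities (A.1). Then add arbitrary rows until exactly $\lfloor k/2\rfloor$ are selected. The total cost is $O(kr^3K^2)$ flops. ∎
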